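\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^*}
\newcommand{\eps}{\epsilon}
\newcommand{\Rate}{\mathcal{R}}

\begin{document}
\title{On Tight High-probability Rates of Without-replacement SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected error of without-replacement SGD on smooth strongly convex finite sums is well understood. Much less is known about the error of a single run. Let $n$ be the number of convex components, $K$ the number of epochs and $\kappa$ the condition number. Under bounded gradient noise, we show that with probability $1-\delta$ the squared distance from the last iterate to the optimum is, up to terms that decay faster in $K$, at most of order
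\[
\frac{\min\{K,\kappa\}}{nK^2}\cdot\min\Big\{n,\;1+\frac{\log(1/\delta)}{K}\Big\}.
\]
The bound holds for all $K\ge1$ simultaneously, with step sizes that depend on neither $K$ nor $\delta$. We prove a matching lower bound for every nonnegative step size schedule. Thus confidence $1-e^{-K}$ costs only a constant factor, and at high confidence reshuffling beats with-replacement sampling long before $\kappa$ epochs. The main tool is a Hoeffding-type inequality for sums over a random permutation whose terms depend stably on the whole permutation.
\end{abstract}

\section{Introduction}
Consider minimizing a finite sum
\begin{align}\label{def:F}
F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\re^d,
\end{align}
by stochastic gradient descent (SGD). Each iteration uses the gradient of one component. The with-replacement version draws that component independently each time. The without-replacement version, also called random reshuffling, works in epochs and visits all components in a fresh random order in each epoch. When $F$ is strongly convex, the first version has squared error of order $1/(nK)$ after $nK$ iterations, and the question is how much the second version gains.

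For smooth convex components, Nagaraj, Jain, and Netrapalli~\cite{NJN} proved the rate $\widetilde O(1/(nK^2))$ after roughly $\kappa^2$ epochs. Ahn and Sra~\cite[Theorem 1]{AS} used decreasing step sizes to remove both the logarithms and the epoch requirement. The leading term of their bound on the expected squared distance is $O(\kappa^4/(nK^2))$. Later work has concentrated on the role of $\kappa$:
\begin{enumerate}
\item Mishchenko, Khaled, and Richt\'arik~\cite{MKR} obtained $\widetilde O(\kappa/(nK^2))$ when $K\gtrsim\kappa$ or the components are strongly convex. Liu and Zhou~\cite{LZ} treated the cost of the last iterate. Liu~\cite{Liu} recently analyzed all step sizes below $2/L$. With averaging and restarts, his result gives $\widetilde O(\min\{K,\kappa\}/(nK^2))$.
\item Following Rajput, Gupta, and Papailiopoulos~\cite{RGP}, lower bounds with explicit dependence on $\kappa$ were proved by Safran and Shamir~\cite{SS} and by Cha, Lee, and Yun~\cite{CLY}. They show that, with a constant step size, reshuffling does not improve the worst-case expected cost until $K\gtrsim\kappa$.
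\end{enumerate}

These results leave two gaps (see Section~\ref{sec:limit}):
\begin{itemize}
\item They concern expectations, and Markov's inequality loses a factor $1/\delta$ at confidence $1-\delta$. The closest high-probability result we know, due to Ahn, Yun, and Sra~\cite[Theorem 1]{AYS}, allows nonconvex components. However, it needs $K\gtrsim\kappa\log(nK)$ and multiplies $1/(nK^2)$ by $\kappa^2\log^2(nK)\log(nK/\delta)$.
\item The lower bounds above do not identify the dependence on $\delta$, and they do not cover the varying step sizes of~\cite{AS}.
\end{itemize}
This paper addresses both.

\begin{table}
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
\multicolumn{3}{|c|}{In expectation}\\\hline\hline
Upper bound in~\cite{AS}&$O\big(\frac{\kappa^4}{nK^2}\big)$&all $K\ge1$\\
Upper bound in~\cite{MKR}&$\widetilde O\big(\frac{\kappa}{nK^2}\big)$&$K\gtrsim\kappa$, or strongly convex $f_i$\\
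Upper bound in~\cite{Liu}&$\widetilde O\big(\frac{\min\{K,\kappa\}}{nK^2}\big)$&averaging and restarts\\
Lower bound in~\cite{CLY}&$\Omega\big(\frac{\min\{K,\kappa\}}{nK^2}\big)$&for $(F-F(\xs))/\mu$; constant step size\\\hline\hline
\multicolumn{3}{|c|}{With probability $1-\delta$}\\\hline\hline
Upper bound in~\cite{AYS}&$O\big(\frac{\kappa^2\log^2(nK)\log(nK/\delta)}{nK^2}\big)$&$K\gtrsim\kappa\log(nK)$; best iterate\\
Theorem~\ref{thm:upper}&$O\big(\frac{\min\{K,\kappa\}}{nK^2}\min\{n,1+\frac{\log(1/\delta)}K\}\big)$&all $K\ge1$ at once; last iterate\\
Theorem~\ref{thm:lower}&$\Omega\big(\frac{\min\{K,\kappa\}}{nK^2}\min\{n,1+\frac{\log(1/\delta)}K\}\big)$&all nonnegative schedules\\\hline
\end{tabular}
\caption{Leading terms for strongly convex $F$ with smooth convex components. Unless noted, the error is the squared distance to the optimum. The scale factor $G^2/\mu^2$ is omitted.}
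\label{table}
\end{table}

\subsection{Summary of the results}
Let $G$ bound the gradient noise and let $\mu$ be the strong convexity parameter. For $\delta\in[0,1)$, put $\ell:=\log(1/\delta)\in(0,\infty]$ and
\begin{align}\label{def:R}
\Rate(K,\delta):=\frac{G^2}{\mu^2}\cdot\frac{\min\{K,\kappa\}}{nK^2}\cdot\min\Big\{n,\;1+\frac\ell K\Big\}.
\end{align}
Theorem~\ref{thm:upper} shows that the schedule of~\cite{AS}, with different numerical constants, attains $O(\Rate(K,\delta))$ with probability $1-\delta$, up to two transient terms. Theorem~\ref{thm:lower} shows that no schedule does better, even in dimension three. Table~\ref{table} compares these statements with earlier ones. Three consequences are worth recording.
\begin{enumerate}
\item The factor $\kappa^4$ in~\cite[Theorem 1]{AS} becomes $\min\{K,\kappa\}$, and the resulting rate holds with probability $1-e^{-K}$.
\item For $K\le\kappa$ and $\ell\le nK$, our rate is $\frac1{nK}+\frac\ell{nK^2}$. With-replacement SGD cannot beat $\frac\ell{nK}$ (Proposition~\ref{prop:iid}). Reshuffling therefore gains a factor of order $\min\{K,\ell\}$ in the regime where its worst-case expected error shows no gain.
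\item At $\delta=0$ the theorem gives the rate $\min\{K,\kappa\}/K^2$ for every sequence of orders. The formula \eqref{def:R} describes the whole passage from typical orders to adversarial ones.
\end{enumerate}
One transient term carries the initial distance. The other carries a factor $\log\kappa$ where~\cite{AS} has $\kappa^3$. It is absent for strongly convex components, and otherwise it is dominated once $K$ exceeds a small power of $\log\kappa$.

\subsection{Other related work}
Our concentration argument comes from the theory of uniformly stable learning algorithms. Feldman and Vondr\'ak~\cite{FV} and Bousquet, Klochkov, and Zhivotovskiy~\cite{BKZ} proved nearly optimal tail bounds for independent samples. Nguyen-Cung and Nguyen~\cite{NN} removed the remaining $\log n$ by counting the fixed points of a random map on the cube. We use their idea in Lemma~\ref{lem:cube}, and then pass from the cube to permutations.

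For with-replacement SGD, the optimal dependence on $\delta$ was studied by Harvey, Liaw, and Randhawa~\cite{HLR}. Yu and Li~\cite{YL} give high-probability guarantees for reshuffling on nonconvex problems. Recent results in expectation include last-iterate bounds with large steps~\cite{CZ,LGH} and faster rates under Hessian regularity~\cite{Li}. The survey~\cite[Section 3.1]{Emm} also reports a constant step size bound of Kim et al.\ on the expected squared distance for $K\lesssim\kappa$. Several bounds in expectation, including those of~\cite{MKR,LZ,Liu}, control the noise only at the optimum. Our noise assumption is stronger than theirs and weaker than that of~\cite{AS}.

\subsection{Problem setup and notation}
Let $n\ge2$ and $[n]:=\{1,\dots,n\}$. Starting from $y_0\in\re^d$, epoch $k\ge1$ draws an independent uniform permutation $\sigma_k$ of $[n]$ and computes
\begin{align}\label{update}
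x_{k,0}=y_{k-1},\qquad x_{k,i}=x_{k,i-1}-\eta_{k,i}\nabla f_{\sigma_k(i)}(x_{k,i-1})\quad(i\in[n]),\qquad y_k=x_{k,n}.
\end{align}
The step sizes are deterministic. The following is assumed throughout.

\begin{assumption}\label{ass}
Each $f_i$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with minimizer $\xs$. We write $\kappa:=L/\mu$. For some $G>0$ we have $\norm{\nabla f_i(x)-\nabla f_j(x)}\le G$ for all $i,j$ and all $x$ in a convex set containing $\xs$ and every point that \eqref{update} can visit.
\end{assumption}

The last condition holds if the components are $G/2$-Lipschitz, as in~\cite{AS}, but it does not require bounded gradients. Define
\[
\Delta(x):=F(x)-F(\xs),\qquad\phi_j(x):=f_j(x)-f_j(\xs)-\Delta(x),\qquad g_j^*:=\nabla f_j(\xs).
\]
Then $\sum_j\phi_j=0$, $\phi_j(\xs)=0$, $\sum_jg_j^*=0$ and $\norm{g_j^*}\le G$. Both $\phi_j$ and $\phi_j-\phi_{j'}$ are $G$-Lipschitz on the set in Assumption~\ref{ass}.

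When discussing one epoch, we condition on the earlier epochs and drop the index $k$. We then write $d_t:=\norm{x_t-\xs}^2$, and $S_I:=\sum_{t\in I}g^*_{\sigma(t)}$ for $I\subseteq[n]$.

\section{Preliminaries: pathwise per-iteration/-epoch bounds}
We need three known estimates, each in a form valid for every permutation. We include their short proofs.

\begin{proposition}[Per-iteration bound]\label{prop:step}
If $\eta_t\le\frac1{4L}$, then for every $z\in\re^d$,
\begin{align}\label{eq:step}
\norm{x_t-z}^2\le\norm{x_{t-1}-z}^2-\eta_t\Delta(x_{t-1})+2\eta_t\Delta(z)+2\eta_t^2G^2+2\eta_t\big[\phi_{\sigma(t)}(z)-\phi_{\sigma(t)}(x_{t-1})\big].
\end{align}
\end{proposition}
\begin{proof}
Expand the square. Convexity gives $\inp{\nabla f_j(x)}{x-z}\ge\Delta(x)-\Delta(z)+\phi_j(x)-\phi_j(z)$. Moreover, $\norm{\nabla f_j(x)}^2\le2G^2+2\norm{\nabla F(x)}^2\le2G^2+4L\Delta(x)$ at $x=x_{t-1}$.
\end{proof}

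\begin{proposition}[Stability; cf.~\cite{HRS,NJN}]\label{prop:stab}
Suppose all $\eta_t\le1/L$. Let $x_t'$ be the iterates obtained by exchanging the entries of $\sigma$ at positions $i$ and $i'$. Then $\norm{x_t-x_t'}\le G(\eta_i+\eta_{i'})$ for all $t$. If every $f_j$ is $\mu$-strongly convex and $(1-\mu\eta_t)\eta_{t-1}\le\eta_t$ for $t\ge2$, then also $\norm{x_t-x_t'}\le2G\eta_t$ for $t\ge1$.
\end{proposition}
\begin{proof}
The map $x\mapsto x-\eta_t\nabla f_j(x)$ is $\gamma_t$-Lipschitz, with $\gamma_t=1$ in general and $\gamma_t=1-\mu\eta_t$ in the strongly convex case. Hence $\norm{x_t-x_t'}\le\gamma_t\norm{x_{t-1}-x_{t-1}'}+G\eta_t\mathbf 1\{t\in\{i,i'\}\}$. Both claims follow by induction.
\end{proof}

\begin{proposition}[Per-epoch bound for small steps; implicit in~{\cite[Theorem 2]{MKR}}]\label{prop:small}
Let $\eta_t\equiv\eta$ and $h:=n\eta\le\frac1{2L}$. Then
\[
d_n-d_0+2h\Delta(x_n)\le2L\eta^3\sum_{t=1}^n\norm{S_{\{t,\dots,n\}}}^2.
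\]
\end{proposition}
\begin{proof}
Let $g_t:=\nabla f_{\sigma(t)}(x_{t-1})$ and $Q:=\sum_t\norm{g_t-g^*_{\sigma(t)}}^2$. Since $x_0=x_n+\eta\sum_tg_t$, we have $d_0\ge d_n+2\eta\sum_t\inp{g_t}{x_n-\xs}$. Smoothness and convexity give
\[
\inp{g_t}{x_n-\xs}\ge f_{\sigma(t)}(x_n)-f_{\sigma(t)}(\xs)+\tfrac1{2L}\norm{g_t-g^*_{\sigma(t)}}^2-\tfrac L2\norm{x_n-x_{t-1}}^2.
\]
Insert $\norm{x_n-x_{t-1}}^2\le2\eta^2(nQ+\norm{S_{\{t,\dots,n\}}}^2)$ and sum over $t$. The coefficient of $Q$ is $\frac1{2L}-Lh^2\ge0$, so that term can be dropped.
\end{proof}

\section{Limitations of the existing arguments}\label{sec:limit}
This section is motivation only. The relevant step size after $K$ epochs is $\eta\asymp1/(\mu nK)$, so Proposition~\ref{prop:small} is available only when $K\gtrsim\kappa$. Before that, one sums \eqref{eq:step} with $z=\xs$ and has to control
\[
A:=-2\eta\sum_{t=1}^n\phi_{\sigma(t)}(x_{t-1}).
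\]
The coupling of~\cite{NJN} gives $\ex A=O(r^2)$, where $r^2:=n\eta^2G^2$. It gives no tail bound, and the summands are not martingale differences.

\medskip\noindent{\bf An attempt with bounded differences:} By Proposition~\ref{prop:stab}, a transposition changes $A$ by $O(r^2)$. The bounded differences inequality then gives deviations of order $r^2\sqrt{n\ell}$, which carry an unwanted factor $\sqrt n$. One can instead apply the inequality to the vector $y_K$. This gives a squared deviation of order $Kr^2\ell\asymp G^2\ell/(\mu^2nK)$, the same as for with-replacement SGD.

\medskip
To reach \eqref{def:R} we need each epoch to contribute an error with an exponential tail at scale $r^2$. Then $K$ epochs contribute $r^2(K+\ell)$ in place of $r^2K\ell$.

\section{Stable sums: probabilistic tools for one epoch}
The following notation tracks an exponential tail and a deterministic bound together.

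\begin{definition}
For a random variable $X$ and a constant $b>0$, write $X\preceq b$ if $Z:=\max\{X,0\}/b$ satisfies $Z\le n$ and $\ex e^Z\le3$.
\end{definition}

By convexity of the exponential, $X\preceq b$ and $X'\preceq b'$ imply $X+X'\preceq b+b'$, whatever the dependence between $X$ and $X'$. The relation is also preserved by scaling both sides by a positive constant, decreasing $X$, increasing $b$, and removing a conditioning. Finally, $b\preceq b$, and
\begin{align}\label{eq:crit}
X\le bn\ \text{ and }\ \ex e^{X/b}\le2\quad\Longrightarrow\quad X\preceq b.
\end{align}

We start with a version of the cube estimate of~\cite{NN}. It lets the sensitivity vary with the coordinate, as varying step sizes require.

\begin{lemma}[Stable sums on the cube]\label{lem:cube}
Let $u_1,\dots,u_m:\{\pm1\}^m\to\re$. Suppose that flipping coordinate $i$ changes each $u_e$ by at most $\beta_i$, where $\sum_i\beta_i\le1/4$. Then, for uniform $\eps\in\{\pm1\}^m$,
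\[
\ex\exp\Big(\sum_{e=1}^m\big[\eps_eu_e(\eps)-u_e(\eps)^2\big]\Big)\le2.
\]
\end{lemma}

Our main tool is the following counterpart for permutations.

\begin{lemma}[Stable sums over a permutation]\label{lem:perm}
Let $\sigma$ be a uniform permutation of $[N]$, where $N\le n$. For $t,j\in[N]$, let $a_t(j)$ be a real function of $\sigma$, with $\sum_ja_t(j)=0$ for every $t$ and $\sigma$. Suppose that exchanging positions $i$ and $i'$ of $\sigma$ changes each $a_t(j)$ by at most $\beta_i+\beta_{i'}$, where $\beta_i\ge0$. Put $c_t:=\max_{j,j'}|a_t(j)-a_t(j')|$. Then, for every positive $b\ge16\sum_i\beta_i$,
\[
\sum_{t=1}^Na_t(\sigma(t))-\frac2b\sum_{t=1}^Nc_t^2\preceq b.
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}. The ranges $c_t$ are random, which will let us absorb them into the progress made by the algorithm. As a warm-up, we recover a familiar bound for sampling vectors without replacement.

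\begin{corollary}\label{cor:sum}
For every fixed $I\subseteq[n]$ we have $\norm{S_I}^2\preceq11nG^2$.
\end{corollary}
\begin{proof}
Take $a_t(j)=\mathbf 1\{t\in I\}\inp{g_j^*}{S_I}$, so that $\sum_ta_t(\sigma(t))=\norm{S_I}^2$. We may use $\beta_i=G^2/2$, and $c_t\le G\norm{S_I}$. Lemma~\ref{lem:perm} with $b=8nG^2$ gives $\frac34\norm{S_I}^2\preceq8nG^2$.
\end{proof}

\section{Per-epoch tail bounds and tight convergence rates}
Fix a constant $\alpha\ge3$. We use the step sizes
\begin{align}\label{eq:sched}
k_0:=16\alpha\kappa,\qquad\eta_{1,i}:=\frac{4\alpha}{\mu(k_0+i)},\qquad\eta_{k,i}:=\frac{4\alpha}{\mu(k_0+nk)}\quad(k\ge2).
\end{align}
All of them are at most $\frac1{4L}$. As in~\cite{AS}, the first epoch is treated separately.

\subsection{Epochs with a constant step size}
\begin{proposition}\label{prop:const}
Let $\eta_t\equiv\eta\in(0,\frac1{4L}]$, $h:=n\eta$, $r^2:=n\eta^2G^2$ and $\bar x:=\frac1n\sum_{t=0}^{n-1}x_t$. Let $\hat x:=x_n$ if $Lh\le1/2$, and $\hat x:=\bar x$ otherwise. Then
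\begin{align}
d_n-\frac{d_0}{1+\mu h/4}&\preceq152\min\{1,Lh\}\,r^2,\label{eq:contract}\\
d_n-d_0+\frac h2\Delta(\hat x)&\preceq152\min\{1,Lh\}\,r^2.\label{eq:value}
\end{align}
\end{proposition}
\begin{proof}
If $Lh\le1/2$, Proposition~\ref{prop:small} and Corollary~\ref{cor:sum} give $d_n-d_0+2h\Delta(x_n)\preceq22Lhr^2$. Both claims follow, since $2\Delta(x_n)\ge\mu d_n$.

Now let $Lh>1/2$. It suffices to prove both bounds with $76r^2$ on the right. Fix $I\subseteq[n]$, and let $z$ be $\xs$, $\bar x$, or $x_i$ for a fixed $i$. Put
\[
a_t(j):=2\eta\,\mathbf 1\{t\in I\}\,[\phi_j(z)-\phi_j(x_{t-1})].
\]
By Proposition~\ref{prop:stab}, a transposition moves each of $z$ and $x_{t-1}$ by at most $2\eta G$. So we may take every sensitivity in Lemma~\ref{lem:perm} equal to $4\eta^2G^2$. Also $c_t\le2\eta G\norm{x_{t-1}-z}$. With $b=64r^2$ we obtain
\begin{align}\label{eq:noise}
2\eta\sum_{t\in I}\big[\phi_{\sigma(t)}(z)-\phi_{\sigma(t)}(x_{t-1})\big]-\frac1{8n}\sum_{t\in I}\norm{x_{t-1}-z}^2\preceq64r^2.
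\end{align}
We use this three times. Let $\bar\Delta$ and $\bar d$ be the averages of $\Delta(x_t)$ and $d_t$ over $0\le t<n$.

\emph{Spread of the iterates.} Let $V_i:=\frac1n\sum_{j=i}^{n-1}\norm{x_j-x_i}^2$. For $0\le i\le j<n$, sum \eqref{eq:step} over $i<t\le j$ with $z=x_i$ and apply \eqref{eq:noise}. This gives
\[
\norm{x_j-x_i}^2-2h\Delta(x_i)-\tfrac18V_i\preceq66r^2.
\]
Summing over the at most $n$ values of $j$ and dividing by $n$ gives $\frac78V_i-2h\Delta(x_i)\preceq66r^2$. The average of the $V_i$ equals $V:=\frac1n\sum_{t=0}^{n-1}\norm{x_t-\bar x}^2$. Hence
\begin{align}\label{eq:spread}
\tfrac78V-2h\bar\Delta\preceq66r^2.
\end{align}

\emph{Progress over the epoch.} Sum \eqref{eq:step} over all $t$ with $z=\xs$. Every component is used once, so $\sum_t\phi_{\sigma(t)}(\xs)=0=\sum_t\phi_{\sigma(t)}(\bar x)$. We may therefore apply \eqref{eq:noise} with $z=\bar x$, which gives $d_n-d_0+h\bar\Delta-\frac18V\preceq66r^2$. Adding $\frac17$ times \eqref{eq:spread} yields
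\begin{align}\label{eq:progress}
d_n-d_0+\tfrac57h\bar\Delta\preceq76r^2.
\end{align}
Since $\Delta(\bar x)\le\bar\Delta$, this proves \eqref{eq:value}.

\emph{Contraction.} Sum \eqref{eq:step} over $i<t\le n$ with $z=\xs$ and apply \eqref{eq:noise}, to get $d_n-d_i-\frac18\bar d\preceq66r^2$. Averaging over $0\le i<n$ gives $d_n-\frac98\bar d\preceq66r^2$. Add $\mu h/4$ times this to \eqref{eq:progress}. Because $\frac57\bar\Delta\ge\frac5{14}\mu\bar d\ge\frac9{32}\mu\bar d$, the result is
\[
(1+\mu h/4)\,d_n-d_0\preceq76(1+\mu h/4)\,r^2.\qedhere
\]
\end{proof}

\subsection{The first epoch}
Let $\Lambda:=1$ if $n\le k_0$ or if every $f_j$ is $\mu$-strongly convex. Otherwise let $\Lambda:=\log(8\kappa)$.

\begin{proposition}\label{prop:first}
With the step sizes $\eta_t=\eta_{1,t}$ of \eqref{eq:sched} and $r^2:=n\eta_n^2G^2$,
\[
d_n-8\Big(\frac{k_0}{k_0+n}\Big)^\alpha d_0\preceq1360\,\Lambda r^2.
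\]
\end{proposition}
\begin{proof}
Applying Lemma~\ref{lem:perm} to the whole epoch would cost a factor $\log n$, through $\sum_t\eta_t$. To avoid it, we treat the first $m:=\lfloor n/(8\kappa)\rfloor$ positions separately. Removing so few components cannot destroy strong convexity.

Let $m_t:=\min\{t-1,m\}$, and let $\psi_t$ be the average of $\phi_j$ over $j\notin\sigma([m_t])$. We have $\phi_j(x)\le\inp{g_j^*}{x-\xs}+\frac L2\norm{x-\xs}^2$ and $n-m_t\ge n/2$. Therefore
\[
-\psi_t(x_{t-1})=\frac1{n-m_t}\sum_{s\le m_t}\phi_{\sigma(s)}(x_{t-1})\le\frac2n\norm{S_{[m_t]}}\sqrt{d_{t-1}}+\frac\mu8d_{t-1}.
\]
Insert this in \eqref{eq:step} with $z=\xs$. Strong convexity and the inequality $4ab\le a^2/2+8b^2$ give
\begin{align}\label{eq:first-step}
d_t\le\Big(1-\frac\alpha{k_0+t}+\frac1n\Big)d_{t-1}-\frac{d_{t-1}}{2n}+2\eta_t^2G^2+\frac{8\eta_t^2}n\norm{S_{[m_t]}}^2+2\eta_t(\psi_t-\phi_{\sigma(t)})(x_{t-1}).
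\end{align}
Define $p_t:=(1+\frac2n)^{n-t}\big(\frac{k_0+t}{k_0+n}\big)^\alpha$. Bernoulli's inequality and $\frac\alpha{k_0+t}\le\frac12$ give $p_t(1-\frac\alpha{k_0+t}+\frac1n)\le p_{t-1}$. Since $(1+\frac2n)^n\le8$ and $\alpha\ge2$, we also have $p_t\eta_t\le8\eta_n$ and $p_t\eta_t^2\le8\eta_n^2$. Put
\[
a_t(j):=2p_t\eta_t(\psi_t-\phi_j)(x_{t-1})\quad(j\notin\sigma([m_t])),\qquad A_t:=a_t(\sigma(t))-\frac{p_td_{t-1}}{2n}.
\]
Multiply \eqref{eq:first-step} by $p_t$, sum over $t$, and use Corollary~\ref{cor:sum}:
\begin{align}\label{eq:first-sum}
d_n-p_0d_0-\sum_{t=1}^nA_t\le16r^2+\frac{64\eta_n^2}n\sum_{t=1}^n\norm{S_{[m_t]}}^2\preceq720r^2.
\end{align}
The range $c_t$ of $a_t(\cdot)$ satisfies $c_t^2\le4p_t^2\eta_t^2G^2d_{t-1}\le32r^2p_td_{t-1}/n$. Hence
\begin{align}\label{eq:absorb}
A_t\le a_t(\sigma(t))-2c_t^2/b\qquad\text{whenever }b\ge128r^2.
\end{align}

For $t\le m$, the earlier positions determine $c_t$, and $a_t(\sigma(t))$ has conditional mean zero. With $b=128r^2$, Hoeffding's lemma and \eqref{eq:absorb} give $\ex\exp(\sum_{t\le m}A_t/b)\le1$. Also $A_t\le c_t-2c_t^2/b\le b/8$. By \eqref{eq:crit}, $\sum_{t\le m}A_t\preceq128r^2$.

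For $t>m$, condition on the first $m$ positions and apply Lemma~\ref{lem:perm} to the others. Now $\psi_t-\phi_j$ is a fixed $G$-Lipschitz function. By Proposition~\ref{prop:stab} we may take $\beta_i=16\eta_n\eta_iG^2$. If $n\le k_0$, then $\sum_i\eta_i\le2n\eta_n$. If $n>k_0$, then $4\alpha/\mu\le2n\eta_n$ and $8\kappa(k_0+m)\ge k_0+n$, so
\[
\sum_{i>m}\eta_i\le\frac{4\alpha}\mu\log\frac{k_0+n}{k_0+m}\le2n\eta_n\log(8\kappa).
\]
If the components are $\mu$-strongly convex, the second part of Proposition~\ref{prop:stab} applies. It gives $\norm{x_{t-1}-x_{t-1}'}\le4G\eta_t$, so we may instead take $\beta_i=32\eta_n^2G^2$. In every case $16\sum_{i>m}\beta_i\le512\Lambda r^2$. Lemma~\ref{lem:perm} and \eqref{eq:absorb} give $\sum_{t>m}A_t\preceq512\Lambda r^2$. Adding the two bounds to \eqref{eq:first-sum} finishes the proof.
\end{proof}

\subsection{Tight convergence rate for strongly convex costs}
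\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, use the step sizes \eqref{eq:sched} with $\alpha\ge3$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $\delta\in[0,1)$ the following holds with probability at least $1-\delta$. For all $K\ge1$ simultaneously,
\begin{align}\label{eq:main}
\norm{y_K-\xs}^2\le C_\alpha\left[\Rate(K,\delta)+\frac{G^2\log(8\kappa)}{\mu^2}\cdot\frac{\min\{n,1+\ell\}}{nK^\alpha}+\Big(\frac\kappa{\kappa+nK}\Big)^\alpha\norm{y_0-\xs}^2\right].
\end{align}
The middle term can be omitted if every $f_i$ is $\mu$-strongly convex, or if $n\le k_0$.
\end{theorem}
\begin{proof}
Below, $C_\alpha$ may change from line to line. Put $N_k:=k_0+nk$ and
\[
B_k:=\frac{G^2}{\mu^2}\min\Big\{\frac n{N_k^2},\;\frac{\kappa n^2}{N_k^3}\Big\}\le\frac{G^2}{\mu^2}\cdot\frac{\min\{k,\kappa\}}{nk^3}.
\]
Since $N_1\le(16\alpha+1)\kappa n$, we have $n\eta_{1,n}^2G^2\le C_\alpha B_1$. Propositions~\ref{prop:const} and~\ref{prop:first} therefore give
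\begin{align*}
\norm{y_1-\xs}^2&\le8(k_0/N_1)^\alpha\norm{y_0-\xs}^2+C_\alpha\Lambda B_1Z_1,\\
\norm{y_k-\xs}^2&\le(1+\alpha n/N_k)^{-1}\norm{y_{k-1}-\xs}^2+C_\alpha B_kZ_k\qquad(k\ge2).
\end{align*}
Here $Z_k\in[0,n]$ is determined by $\sigma_1,\dots,\sigma_k$, and $\ex[e^{Z_k}\mid\sigma_1,\dots,\sigma_{k-1}]\le3$.

We unroll this recursion along each path, as in the variant of Chung's lemma in~\cite{AS}. For $k\ge2$, the number $\theta:=n/N_k$ is at most $1/k$. From $\log(1+\alpha\theta)\ge\alpha\theta-\alpha^2\theta^2/2$ and $\log(1-\theta)\ge-\theta-\theta^2$ we get
\[
(1+\alpha n/N_k)^{-1}\le e^{\alpha^2/k^2}(N_{k-1}/N_k)^\alpha.
\]
The exponential factors have product at most $e^{\alpha^2}$. Since $\alpha\ge3$, we also have $(N_k/N_K)^\alpha B_k\le B_K$ for $k\le K$. Hence
\begin{align}\label{eq:unroll}
\norm{y_K-\xs}^2\le C_\alpha\Big[B_K\sum_{k=1}^KZ_k+(\Lambda-1)\Big(\frac{N_1}{N_K}\Big)^\alpha B_1Z_1+\Big(\frac{k_0}{N_K}\Big)^\alpha\norm{y_0-\xs}^2\Big].
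\end{align}
The process $3^{-K}\exp(\sum_{k\le K}Z_k)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality and $Z_k\le n$, with probability at least $1-\delta$ we have, for all $K\ge1$,
\[
\sum_{k=1}^KZ_k\le\min\{nK,\;K\log3+\ell\}\le2K\min\{n,\;1+\ell/K\}.
\]
On this event the first term in brackets in \eqref{eq:unroll} is at most $2\Rate(K,\delta)$, and $Z_1\le2\min\{n,1+\ell\}$. The second term vanishes if $\Lambda=1$. Otherwise $n>k_0$, so $N_1/N_K\le2/K$, and \eqref{eq:main} follows.
\end{proof}

Let us see when $\Rate$ dominates \eqref{eq:main}. The middle term is at most $3\Rate(K,\delta)$ once $K^{\alpha-2}\ge\log(8\kappa)$. If $\norm{y_0-\xs}\le G/\mu$, as is automatic for $G/2$-Lipschitz components, the last term is at most $\Rate(K,\delta)$ once $nK\ge\kappa^{\alpha/(\alpha-2)}$. The latter condition counts iterations, so it can hold at $K=1$. Letting $K\to\infty$ and then $\delta\to0$ also shows that
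\[
\limsup_{K\to\infty}\,nK^2\norm{y_K-\xs}^2\le C_\alpha\kappa G^2/\mu^2\qquad\text{almost surely,}
\]
with no iterated logarithm.

Averaging transfers the bound to the cost without losing a factor $\kappa$.

\begin{corollary}\label{cor:value}
In the setting of Theorem~\ref{thm:upper}, fix $K$ with $nK\ge k_0$. Let $\hat y$ be the average of the points $\hat x$ of Proposition~\ref{prop:const} over epochs $K+1,\dots,2K$. With probability at least $1-2\delta$, the quantity $(F(\hat y)-F(\xs))/\mu$ is at most the right side of \eqref{eq:main}, with a larger $C_\alpha$.
\end{corollary}
\begin{proof}
In these epochs $h\ge4/(\mu K)$ and $B_k\le B_K$. Summing \eqref{eq:value} and using convexity gives
\[
\frac2\mu\Delta(\hat y)\le\norm{y_K-\xs}^2+C_\alpha B_K\sum_{k=K+1}^{2K}Z_k',
\]
where the $Z_k'$ have the same properties as the $Z_k$. Bound the first term by Theorem~\ref{thm:upper} and the sum as in its proof.
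\end{proof}

\subsection{Matching lower bound for every schedule}
\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge1000$, $K\ge1$, $\mu,G>0$, $\kappa\ge2$ and $0\le\delta\le10^{-3}$. There are $\mu$-strongly convex functions $f_1,\dots,f_n$ on $\re^3$, satisfying Assumption~\ref{ass} on the whole space, and a point $y_0$ with $\norm{y_0-\xs}\le G/\mu$, such that every schedule $\eta_{k,i}\ge0$ has
\[
\pr\big(\norm{y_K-\xs}^2\ge c\,\Rate(K,\delta)\big)>\delta.
\]
\end{theorem}

The schedule may vary within epochs, may be arbitrarily large, and may depend on $K$, $\delta$ and the instance. For comparison we record the corresponding fact for independent sampling; see~\cite{HLR} for an earlier bound of this kind.

\begin{proposition}\label{prop:iid}
Let $n$ be even and $0\le\delta\le10^{-3}$. There is a one-dimensional instance with $L=\mu$ and $|y_0-\xs|=G/\mu$ with the following property. For $nK$ steps of with-replacement SGD with any schedule, every fixed convex combination $w$ of the iterates satisfies $|w-\xs|^2\ge c\frac{G^2}{\mu^2}\min\{1,\frac\ell{nK}\}$ with probability greater than $\delta$, where $c>0$ is absolute.
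\end{proposition}

Both statements are proved in Appendix~\ref{app}.

\section{Proofs of the stable sum inequalities (Lemmas~\ref{lem:cube} and~\ref{lem:perm})}\label{sec:proofs}
\subsection{Counting fixed points (proof of Lemma~\ref{lem:cube})}
As in~\cite{NN}, we bound the exponential moment by an expected number of fixed points. There the count is controlled through its second factorial moment. Here we use a maximal inequality.

Let $[z]$ denote the projection of $z\in\re$ onto $[-\frac12,\frac12]$. We have $e^{z-z^2}\le1+[z]$ for all $z$. For $|z|\le\frac12$ this is the standard bound $z-z^2\le\log(1+z)$, and outside this interval $z-z^2\le[z]-[z]^2$. The functions $v_e:=[u_e]$ obey the same sensitivity bounds as the $u_e$. It suffices to show that $\ex\prod_e(1+\eps_ev_e(\eps))\le2$.

Let $U_1,\dots,U_m$ be independent and uniform on $[-1,1]$. Call $\eps\in\{\pm1\}^m$ a \emph{fixed point} if $\eps_e(v_e(\eps)-U_e)>0$ for all $e$. This has probability $2^{-m}\prod_e(1+\eps_ev_e(\eps))$. So we must show that $\sum_\eps\pr(\eps\text{ is a fixed point})\le2$.

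Fix $\eps$ and condition on its being a fixed point. The margins $Y_e:=\eps_e(v_e(\eps)-U_e)$ are then independent and uniform on $(0,1+\eps_ev_e(\eps)]$. Thus $T_e:=Y_e/(1+\eps_ev_e(\eps))$ are independent and uniform on $(0,1]$, and $T_e\le2Y_e$.

Suppose $\eps'$ is another fixed point, differing from $\eps$ on the set $J\neq\emptyset$. For $e\in J$ we have $\eps_e(v_e(\eps')-U_e)<0$, so
\[
0<Y_e<\eps_e\big(v_e(\eps)-v_e(\eps')\big)\le\sum_{i\in J}\beta_i.
\]
Hence $y_J:=2\sum_{i\in J}\beta_i$ lies in $(0,1]$ and $T_e\le y_J$ for all $e\in J$. It follows that $M(y_J)\ge\frac12$, where
\[
M(y):=\frac1y\sum_{i=1}^m\beta_i\mathbf 1\{T_i\le y\}.
\]
As $y$ decreases from $1$ through the finitely many possible positive values of $y_J$, the process $M(y)$ is a nonnegative martingale. Indeed, given $T_i\le y$, the variable $T_i$ is uniform on $(0,y]$. Since $M(1)\le\frac14$, Doob's inequality shows that a second fixed point exists with conditional probability at most $\frac12$. Therefore
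\[
\sum_\eps\pr(\eps\text{ is a fixed point})\le2\sum_\eps\pr(\eps\text{ is the only fixed point})\le2.\tag*{\qed}
\]

\subsection{Averaging over matchings (proof of Lemma~\ref{lem:perm})}
Let $X$ be the left side of the claim. Since $a_t(\sigma(t))\le c_t$ and $c_t-2c_t^2/b\le b/8$, we have $X\le bn$. By \eqref{eq:crit}, it remains to show that $\ex e^{X/b}\le2$. For $t<t'$ put
\[
D_{tt'}:=a_t(\sigma(t))-a_t(\sigma(t'))+a_{t'}(\sigma(t'))-a_{t'}(\sigma(t)).
\]
Because $\sum_ja_t(j)=0$, we have $\sum_ta_t(\sigma(t))=\frac1N\sum_{t<t'}D_{tt'}$. In the spirit of Hoeffding's treatment of U-statistics~\cite{Hoe}, split the pairs into the $N$ matchings $\mathcal M_s:=\{(t,t'):t<t',\ t+t'\equiv s\bmod N\}$. Then
\[
X=\frac1N\sum_{s=1}^NX_s,\qquad X_s:=\sum_{e\in\mathcal M_s}D_e-\frac2b\sum_tc_t^2.
\]
By Jensen's inequality it suffices to show that $\ex e^{X_s/b}\le2$ for each $s$.

Condition on the entries of $\sigma$ at unmatched positions, and on the unordered pair $\{j<j'\}$ of entries at each $e=(t,t')\in\mathcal M_s$. Let $\eps_e:=1$ if $\sigma(t)=j$, and $\eps_e:=-1$ otherwise. These signs are independent and uniform, and they determine $\sigma$. Moreover, $D_e/b=\eps_eu_e$ with
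\[
u_e:=\frac1b\big[a_t(j)-a_t(j')+a_{t'}(j')-a_{t'}(j)\big].
\]
Flipping the sign of the pair $(i,i')$ changes each $u_e$ by at most $4(\beta_i+\beta_{i'})/b$. The pairs are disjoint, so these sensitivities sum to at most $\frac14$, and $\sum_eu_e^2\le\frac2{b^2}\sum_tc_t^2$. Thus $X_s/b\le\sum_e(\eps_eu_e-u_e^2)$, and Lemma~\ref{lem:cube} completes the proof.\qed

\section{Conclusion}
We have determined how the last-iterate error of without-replacement SGD depends jointly on $n$, $K$, $\kappa$ and the confidence level. Once the transient terms have decayed, one schedule is optimal at every confidence level. The reason is that each epoch contributes an error with an exponential tail, and these errors average out across epochs.

Three questions remain. We do not know whether the factor $\log\kappa$ in the transient term of \eqref{eq:main} is necessary for merely convex components. We have not determined the tails when the noise is bounded only at $\xs$. Finally, Corollary~\ref{cor:value} concerns an average, and we leave open the sharp tail of the cost at the last iterate.

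\appendix
\section{Details for the lower bounds}\label{app}
\subsection{Anti-concentration}
We use two standard facts. For independent uniform signs $\eps_i$, a vector $a\in\re^N$ and an integer $1\le b\le N$,
\begin{align}\label{eq:rad}
\pr\Big(\sum_ia_i\eps_i\ge\tfrac12\norm a_2\Big)\ge\frac1{11},\qquad\pr\Big(\sum_ia_i\eps_i\ge\sqrt{\tfrac b{8N}}\,\norm a_1\Big)\ge11^{-b}.
\end{align}
The fourth moment of the sum is at most $3\norm a_2^4$, so the Paley--Zygmund inequality and symmetry give the first bound with $3/32$. For the second, split $[N]$ into $b$ blocks of size at most $2N/b$, and apply the first bound and Cauchy--Schwarz in each block. By symmetry, both bounds remain true with $|z+\sum_ia_i\eps_i|$ in place of the sum, for any constant $z$.

Let $\xi_1,\dots,\xi_n$ consist of $\lfloor n/2\rfloor$ copies each of $1$ and $-1$, together with one $0$ if $n$ is odd.

\begin{lemma}\label{lem:anti}
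Let $\omega\in\re^{K\times n}$, let $m_k$ be a median of its $k$-th row, and put $\tilde\omega_{k,i}:=\omega_{k,i}-m_k$. Let $X:=\sum_{k,i}\omega_{k,i}\xi_{\sigma_k(i)}$. For every $z\in\re$ and integer $1\le b\le n/2$, with entrywise norms,
\[
\pr\big(|X-z|\ge\tfrac14\norm{\tilde\omega}_2\big)\ge\frac1{33},\qquad\pr\Big(|X-z|\ge\tfrac18\sqrt{\tfrac b{nK}}\,\norm{\tilde\omega}_1\Big)\ge33^{-b}.
\]
\end{lemma}
\begin{proof}
In each row, pair the position of the largest entry with that of the smallest, the second largest with the second smallest, and so on. There are $N=K\lfloor n/2\rfloor$ pairs. Let $\gamma_e\ge0$ be the difference of the two entries in pair $e$. Each pair straddles the median, so $\norm\gamma_1=\norm{\tilde\omega}_1$ and $\norm\gamma_2\ge\norm{\tilde\omega}_2$.

Given the unordered indices assigned to each pair, $X$ is a constant plus $\sum_e\gamma_e\chi_e\eps_e$. Here the $\eps_e$ are independent uniform signs, and $\chi_e\in[0,1]$ is half the absolute difference of the two values of $\xi$. We have $\ex\chi_e\ge\ex\chi_e^2=\frac1{2(n-1)}\sum_j\xi_j^2\ge\frac12$. A variable in $[0,1]$ with mean at least $\frac12$ is at least $\frac14$ with probability at least $\frac13$. Hence each of the events $\sum_e\gamma_e^2\chi_e^2\ge\frac14\norm\gamma_2^2$ and $\sum_e\gamma_e\chi_e\ge\frac14\norm\gamma_1$ has probability at least $\frac13$. Now apply \eqref{eq:rad} conditionally.
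\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
As in~\cite{RGP,SS,CLY}, different coordinates penalize different schedules. One coordinate forces the effective weights of the steps to be nearly constant within epochs. In the other two, motion in the first coordinate blocks progress in the second.

\paragraph{The instance.}
By rescaling, assume $\mu=1$ and $G=3$. Let $s:=\lfloor\min\{n/2,\ell/(5K)\}\rfloor$ if this number is at least $10^7$, and $s:=1$ otherwise. In both cases $s$ is at least an absolute constant times $\min\{n,1+\ell/K\}$. Set
\[
c_0:=10^{-5},\qquad q:=\min\{K,\kappa\},\qquad\tau:=\sqrt{s/n},\qquad\rho:=c_0\tau/K,\qquad D:=\sqrt q\,\rho.
\]
Since $D^2=c_0^2qs/(nK^2)$, it suffices to show that $\norm{y_K-\xs}\ge D/200$ with probability greater than $\delta$.

Let $\mathcal T\subset\re^2$ be the triangle with vertices $0$ and $(\pm q\rho,D)$. Define
\[
H(z):=\max_{p\in\mathcal T}\big\{\inp pz-\norm p^2/q\big\},\qquad f_j(u,v,w):=\tfrac12(u^2+v^2+w^2)+H(u,v)+\xi_j(u+w).
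\]
The function $H$ is convex, $H\ge0=H(0)$, and $\nabla H(z)$ is the projection of $qz/2$ onto $\mathcal T$. So each $f_j$ is $1$-strongly convex and has smoothness $1+q/2\le\kappa$. Component gradients differ by at most $2\sqrt2<G$, and $\xs=0$. Take $y_0:=(0,-D,0)$, which has norm at most $1$.

We claim that
\begin{align}\label{eq:band}
\partial_vH(u,v)<D\quad\Longrightarrow\quad|u|\le4\rho+|v|/\sqrt q.
\end{align}
Indeed, if $p=\nabla H(u,v)$ lies below the top edge of $\mathcal T$, both directions $e=(\pm q\rho,D)$ are feasible at $p$. Optimality of the projection gives $\frac q2\inp{(u,v)}e\le\inp pe\le2q^2\rho^2$, which implies \eqref{eq:band}. Call a step \emph{active} if $\partial_vH<D$ at the point where its gradient is evaluated.

\paragraph{Effective weights.}
Number the steps by $t=n(k-1)+i\in[T]$, where $T:=nK$, and use the indices $t$ and $(k,i)$ interchangeably. Let $(u_t,v_t,w_t)$ be the iterates. Put
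\[
P_t:=\prod_{t<t'\le T}(1-\eta_{t'}),\qquad\omega_t:=\eta_tP_t=P_t-P_{t-1}.
\]
Define $m_k$ and $\tilde\omega$ as in Lemma~\ref{lem:anti}, and write $\omega_{k,\cdot}$ and $\tilde\omega_{k,\cdot}$ for rows. The last coordinate is $w_T=-\sum_{k,i}\omega_{k,i}\xi_{\sigma_k(i)}$. Note that $D\le c_0\tau/\sqrt K$. If $\norm{\tilde\omega}_2>D$ or $\norm{\tilde\omega}_1>c_0$, Lemma~\ref{lem:anti} with $b=s$ gives $|w_T|\ge D/8$ with probability at least $33^{-s}>\delta$. So we may assume neither holds, and then
\begin{align}\label{eq:flat}
\sum_k\norm{\tilde\omega_{k,\cdot}}_1\le c_0,\qquad\sum_k\norm{\tilde\omega_{k,\cdot}}_2\le\sqrt KD\le c_0\tau.
\end{align}

Next we bound $M:=\sum_k|m_k|$. If $P_{t-1}P_t\ge0$, then $|P_t|-|P_{t-1}|=|\omega_t|$, because $\eta_t\ge0$. If $P_{t-1}P_t<0$, this difference is still at least $-|\omega_t|$. In the latter case, unless $t$ is first in its epoch, we have $\omega_{t-1}\omega_t\le0$, and so $|\omega_t|\le|\omega_t-\omega_{t-1}|\le|\tilde\omega_t|+|\tilde\omega_{t-1}|$. The first step of epoch $k$ has $|\omega_t|\le|m_k|+|\tilde\omega_t|$. Telescoping gives
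\[
1\ge|P_T|-|P_0|\ge\norm\omega_1-2(M+2c_0)\ge(n-2)M-5c_0.
\]
Since $n\ge1000$, it follows that
\begin{align}\label{eq:mass}
nM\le1.003,\qquad\norm\omega_1\le2,\qquad|P_t|\le3\quad\text{for all }t.
\end{align}

\paragraph{Only active steps make progress.}
The update of the second coordinate gives
\[
P_t(v_t+D)=\sum_{t'\le t}\omega_{t'}\big(D-\partial_vH(u_{t'-1},v_{t'-1})\big).
\]
Since $0\le\partial_vH\le D$, we get $|P_tv_t|\le5D$ for all $t$. If $n_k$ is the number of active steps in epoch $k$, we also get
\[
|v_T+D|\le DW,\qquad W:=c_0+\sum_k|m_k|n_k.
\]
It remains to show that $\pr(W\le0.995)>\delta$.

By \eqref{eq:band} and \eqref{eq:mass}, an active step $t$ has $|P_{t-1}u_{t-1}|\le17\rho$. Let $U_k$ be the value of $P_tu_t$ at $t=n(k-1)$, and let $X_{k,i}:=\sum_{j<i}\omega_{k,j}\xi_{\sigma_k(j)}$. Each step satisfies $P_tu_t=P_{t-1}u_{t-1}-\omega_t(\xi_{\sigma_k(i)}+\partial_uH)$ with $|\partial_uH|\le q\rho$. Therefore
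\begin{align}\label{eq:active}
(k,i)\text{ active}\quad\Longrightarrow\quad|X_{k,i}-U_k|\le\theta_k:=17\rho+q\rho\norm{\omega_{k,\cdot}}_1,\qquad\text{and}\qquad\sum_k\theta_k\le19c_0\tau.
\end{align}

\paragraph{The case $s=1$.}
Here $\tau=1/\sqrt n$. Call epoch $k$ \emph{light} if $\frac25\sqrt n|m_k|\le4\theta_k+\norm{\tilde\omega_{k,\cdot}}_2$. By \eqref{eq:flat} and \eqref{eq:active}, the sum of $n|m_k|$ over light epochs is at most $193c_0$.

Consider any other epoch, and one of the at least $n/2$ positions $i$ with $n/5\le i-1\le4n/5$. The Euclidean distance from $(\omega_{k,j}\mathbf 1\{j<i\})_{j\in[n]}$ to any constant vector is at least
\[
|m_k|\sqrt{(i-1)(n-i+1)/n}-\norm{\tilde\omega_{k,\cdot}}_2\ge\tfrac25\sqrt n|m_k|-\norm{\tilde\omega_{k,\cdot}}_2>4\theta_k.
\]
Condition on the earlier epochs, which fixes $U_k$, and apply Lemma~\ref{lem:anti} to this single row. By \eqref{eq:active}, step $(k,i)$ is inactive with probability at least $1/33$. Hence $\ex n_k\le\frac{65}{66}n$, and
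\[
\ex W\le194c_0+\tfrac{65}{66}\cdot1.003\le0.99.
\]
Markov's inequality gives $\pr(W\le0.995)\ge0.005>\delta$.

\paragraph{The case $s\ge10^7$.}
Split the positions of each epoch into two halves, the first $\lfloor n/2\rfloor$ and the rest. For a half $J$, let $\bar\xi_J$ be the average of $\xi_{\sigma_k(j)}$ over $j\in J$. Apply Lemma~\ref{lem:anti} with $b=s$ to the single row that indicates the first half. As $\sum_j\xi_j=0$, both halves of a given epoch have $|\bar\xi_J|\ge\tau/16$ with probability at least $33^{-s}$. This holds in all epochs with probability at least $33^{-sK}$. Condition on any assignment of index sets to halves for which it holds. The order within each half is still uniform.

For a position $i$ in a half $J$ of epoch $k$, put $Y_{k,i}:=\sum_{j\in J,\,j<i}\omega_{k,j}(\xi_{\sigma_k(j)}-\bar\xi_J)$. The variance formula for sampling without replacement gives
\[
\ex Y_{k,i}^2\le\frac{|J|}{|J|-1}\norm{\omega_{k,\cdot}}_2^2\le2\norm{\omega_{k,\cdot}}_2^2.
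\]
Call the position \emph{typical} if $|Y_{k,i}|\le10\norm{\omega_{k,\cdot}}_2$. It is atypical with probability at most $1/50$. By Markov's inequality and \eqref{eq:mass}, with probability at least $\frac12$ the atypical positions contribute at most $0.08$ to $W$.

If $i\le i'$ are typical active positions in the same half, \eqref{eq:active} gives
\[
\frac\tau{16}\Big|\sum_{j=i}^{i'-1}\omega_{k,j}\Big|\le2\theta_k+20\norm{\omega_{k,\cdot}}_2,
\qquad\text{so}\qquad
|m_k|(i'-i)\le\norm{\tilde\omega_{k,\cdot}}_1+\frac{16}\tau\big(2\theta_k+20\norm{\omega_{k,\cdot}}_2\big).
\]
Take $i$ and $i'$ to be the first and last such positions. The half then contains at most $i'-i+1$ of them. Also $\sum_k\norm{\omega_{k,\cdot}}_2\le\sqrt nM+c_0\tau\le\tau(2/\sqrt s+c_0)$. Summing over all halves gives
\[
W\le c_0+0.08+2\Big[M+c_0+16\Big(58c_0+\frac{40}{\sqrt s}\Big)\Big]\le0.6.
\]
This happens with probability at least $\frac12\cdot33^{-sK}>e^{-5sK}\ge\delta$.\qed

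\subsection{Proof of Proposition~\ref{prop:iid}}
Take $f_j(x)=\frac\mu2x^2+\frac G2\xi_jx$ and $y_0=G/\mu$. By induction, every iterate has the form
\[
\frac G\mu\Big(P-\frac12\sum_{t=1}^{nK}\omega_t\eps_t\Big),
\]
where the $\eps_t$ are independent uniform signs and the deterministic coefficients satisfy $P+\sum_t\omega_t=1$. The same is then true of $w$. If $|P|\ge\frac12$, then $|w|\ge G/(2\mu)$ with probability at least $\frac12$. Otherwise $\norm\omega_1\ge\frac12$. In that case \eqref{eq:rad} with $b=\lfloor\min\{nK,\ell/3\}\rfloor\ge1$ gives $|w|^2\ge G^2b/(128\mu^2nK)$ with probability at least $11^{-b}>\delta$.\qed

\end{document}
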